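# Differentially Private Spectral Low-Rank Approximation in the Streaming Model with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyay (2014) gave a single-pass differentially private mechanism for rank-$k$ approximation of an $n\times d$ matrix, $d\le n$, whose rows arrive in a stream. Its spectral error bound can exceed the optimum $\sigma_{k+1}$ by a factor $\sqrt{d/k}$, and it has an additive term of order $\sqrt{kn}/\varepsilon$. Using the same space up to logarithmic factors, we reduce the factor to $O(\log(2d/k))$ and the additive term to $O(\sqrt{n\ln(2/\delta)}/\varepsilon)$. The same output is a $(1+\alpha)$-approximation in the Frobenius norm, up to an additive term. If only the principal subspace is wanted, the additive term falls to $O(\sqrt{d\ln(2/\delta)}/\varepsilon)$, independent of the length of the stream, and the space falls to $\widetilde O(kd)$. Both spectral additive terms have the optimal dependence on the dimension and on $\varepsilon$, even among mechanisms with unlimited memory. The main tool is a nonlinear streaming filter whose Lipschitz constant is bounded by an absolute constant on all inputs.

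## 1 Introduction

Data about $n$ individuals with $d$ attributes is often summarized by a low-rank approximation (LRA) of the data matrix. In clustering, recommendation and principal component analysis, the matrix typically has a few informative directions and a long tail of weak ones. The tail can dominate the Frobenius norm, so a near-optimal approximation in that norm may miss every informative direction. A guarantee in the spectral norm does not have this defect.

**Motivation of this work.** Such matrices are frequently both sensitive and too large to store. Upadhyay [U14, Theorem 4.1] addressed the two constraints together. With oversampling parameter $k+1$, that theorem states that one pass and $O(k(n+d)/\alpha)$ words give a private rank-$k$ matrix $\bar A$ with a constant-factor Frobenius guarantee and with

$$\|A-\bar A\|\le O\Big(\sigma_{k+1}+\frac{\|A-[A]_k\|_F}{\sqrt k}+\frac{\sqrt{kn\ln(k/\delta)}}{\varepsilon}\Big).\tag{1}$$

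Here $\|\cdot\|$ is the spectral norm and $[A]_k$ is a best rank-$k$ approximation. For a flat tail, the middle term is about $\sqrt{d/k}\,\sigma_{k+1}$. It is remarked in [U14] that a single pass seems unlikely to do better. We show that this factor can be made logarithmic, while the price of privacy drops to that of the best offline mechanism.

**Privacy model used in this paper.** The rows of $A$ arrive once, in an arbitrary fixed order, at a trusted curator. Matrices $A$ and $A'$ are *neighbouring* if $\|A-A'\|_F\le1$. This includes the rank-one neighbours of [U14].

**Definition 1.1.** A mechanism $\mathfrak M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathfrak M(A)\in\mathcal S]\le e^\varepsilon\Pr[\mathfrak M(A')\in\mathcal S]+\delta$ for all neighbouring $A,A'$ and all events $\mathcal S$.

### 1.1 Problem Statements and Our Results

We assume $d\le n$, appending zero rows if necessary. Space is counted in words, each holding one real number. We are given a bound $\Gamma\ge2$ on $\|A\|$, which is needed for accuracy but not for privacy. The notation $\widetilde O$ hides factors polynomial in $\log(n\Gamma/(\beta\delta))$, where $\beta$ is the failure probability.

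**Problem 1 (matrix LRA).** Output, in factored form, a matrix $\bar A$ of rank at most $k$ with $\|A-\bar A\|\le F\sigma_{k+1}+\tau$.

**Problem 2 (subspace LRA).** Output $V\in\mathbb R^{d\times k}$ with orthonormal columns and $\|A-AVV^{\mathsf T}\|\le F\sigma_{k+1}+\tau$.

> **Theorem (Informal).** Both problems have single-pass $(\varepsilon,\delta)$-differentially private solutions with $F=O(\log(2d/k))$. Problem 1 takes $\widetilde O(k(n+d))$ words and has $\tau=O(\sqrt{n\ln(2/\delta)}/\varepsilon)$. Problem 2 takes $\widetilde O(kd)$ words and has $\tau=O(\sqrt{d\ln(2/\delta)}/\varepsilon)$.

Theorem 4.1 is the precise statement and includes the Frobenius bound. It assumes no spectral gap, incoherence or normalization of the rows.

| Method | Output | Worst-case $F$ | $\tau$ | Words |
|---|---|---|---|---|
| Gaussian noise on $A$, then SVD | $\bar A$ | $1$ | $\sqrt n/\varepsilon$ | $nd$ |
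| Upadhyay [U14] | $\bar A$ | $\sqrt{d/k}$ | $\sqrt{kn}/\varepsilon$ | $k(n+d)$ |
| Frequent Directions [GLPW16] | $V$ | $\sqrt{d/k}$ | not private | $kd$ |
| [PX24, KW24], only $k=1$ | $V$ | $\log d$ | not private | $\widetilde O(d)$ |
| Theorem 4.1(ii) | $\bar A$ | $\log(2d/k)$ | $\sqrt n/\varepsilon$ | $\widetilde O(k(n+d))$ |
| Theorem 4.1(iii) | $V$ | $\log(2d/k)$ | $\sqrt d/\varepsilon$ | $\widetilde O(kd)$ |

*Table 1: Single-pass spectral guarantees for constant $\alpha$. Constants and logarithmic factors involving $\delta$ are omitted.*

**Comparison and tightness.** Proposition 4.5 shows that $\sqrt n/\varepsilon$ and $\sqrt d/\varepsilon$ are necessary. We do not prove that the factor $\log(2d/k)$ or the dependence on $\delta$ is optimal. We use a polylogarithmic factor more space than [U14] and do not support turnstile updates. Constants are not optimized, and rounding errors are not analysed.

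### 1.2 Our Techniques

One could add Gaussian noise of scale $\nu\approx\sqrt{\ln(1/\delta)}/\varepsilon$ to $A$ and then run a non-private algorithm. The guarantee of that algorithm would multiply the noise $\nu\sqrt n$ by its approximation factor. For Problem 2 this route loses a polynomial factor even with unlimited memory, because the noise hides rank-one signals weaker than about $\nu(nd)^{1/4}$ [CZ18]. We therefore sketch first and add noise afterwards. This requires a sketch that is nonlinear and yet stable.

**A stable filter.** A single pass cannot iterate $AA^{\mathsf T}$, but it can iterate the lower triangular part of $AA^{\mathsf T}$. From this part we build a filter that changes $A$ little in the spectral norm and suppresses its weak directions. Averaging over the number of iterations with triangular weights makes the filter $56$-Lipschitz on all matrices.

**Private deflation.** The filtered matrix is close to low rank when the strong directions are not too strong. We run one filter for each dyadic scale. Each first removes the directions found privately at the next coarser scale. Coarser scales tolerate more noise, so the privacy costs form geometric series.

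**Cancelling the square of the noise.** In the Gram matrix of a noisy sketch, only the product of the noise with itself causes an error growing with $n$. The curator knows this product, and we show that it can be published with a small amount of fresh noise. Subtracting it removes $n$ from the error in Problem 2.

**Related works.** Hardt and Roth [HR12] made the range finder of Halko, Martinsson and Tropp [HMT11] private using two passes. Upadhyay [U18] improved the Frobenius part of [U14] to a factor $1+\alpha$ in turnstile streams. The spectral claim of [U16] is discussed in Section 4.1. Recent private streaming PCA algorithms [GKTY26, DS26] concern randomly drawn data.

The closest non-private work is by Price and Xun [PX24]. They find the top eigenvector of a worst-case stream when $\sigma_1^2/\sigma_2^2\gtrsim\log n\log d$, and they leave general $k$ open. Kacham and Woodruff [KW24] reduce the requirement to $\log^2d$.

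Several of our ingredients are borrowed:

- One stage of our filter is a normalized least-mean-squares filter. Its energy identity is of the kind used in [HSK96].
- Triangular truncation appears in the analysis of Kaczmarz iterations [OZ15].
- Growing a subspace whenever the residual becomes large is the method of Karnin and Liberty [KL15].
- Coarse-to-fine chains of sketches appear in [KLMMS14].
- Accumulating $Y^{\mathsf T}A$ in the pass that produces $Y$ is from [YGLLL17].
- Prefix sums are published by the binary tree mechanism [DNPR10, CSS11].

## 2 Notations and Basic Preliminaries

We write $a_i^{\mathsf T}$ for row $i$ of $A$ and $A_{\le i}$ for its first $i$ rows. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, extended by zeros, and $\sigma_i=\sigma_i(A)$. The projection onto the column space of $Y$ is $P_Y$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

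**Linear algebra.** We use Weyl's inequalities and Horn's inequality $\prod_{i\le t}\sigma_i(MN)\le\prod_{i\le t}\sigma_i(M)\sigma_i(N)$. For a square matrix $C$, the matrix $\triangle(C)$ keeps the entries below the diagonal, halves the diagonal, and is zero above it. For symmetric $C$ we have $\triangle(C)+\triangle(C)^{\mathsf T}=C$. The next lemma is a finite form of classical theorems of Matsaev [GK70].

**Lemma 2.1.**

(a) For $x>0$, at most $1.5\|F\|_F^2/x$ singular values of $\triangle(FF^{\mathsf T})$ exceed $x$.

(b) If $E$ has rank at most $d$, $1\le r\le d$, and $\ell=\lceil\log_2(2d/r)\rceil$, then $\sigma_r(\triangle(EE^{\mathsf T}))\le4\ell\|E\|^2$.

*Proof.* (a) The matrix $L=\triangle(FF^{\mathsf T})$ is triangular with trace $\|F\|_F^2/2$. Hence

$$e^{\|F\|_F^2/x}\ge\det(I+L/x)^2=\det(I+FF^{\mathsf T}/x+L^{\mathsf T}L/x^2)\ge\prod_i\big(1+\sigma_i(L)^2/x^2\big).$$

Each singular value above $x$ contributes a factor of at least $2$, and $1/\ln2<1.5$.

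(b) We use Cotlar's doubling argument. Write a strictly lower triangular complex matrix as $N=N_1+\mathrm iN_2$ with $N_1,N_2$ Hermitian. We claim that the Schatten norms satisfy $\|N_2\|_{S_q}\le(q-1)\|N_1\|_{S_q}$ for $q=2,4,8,\dots$.

For $q=2$ this follows from $\operatorname{tr}N^2=0$. Assume it for $q$, and put $x=\|N_1\|_{S_{2q}}$ and $y=\|N_2\|_{S_{2q}}$. Applying the claim to $\mathrm iN^2$ gives

$$\|N_1^2-N_2^2\|_{S_q}\le(q-1)\|N_1N_2+N_2N_1\|_{S_q}\le2(q-1)xy.$$

Thus $y^2\le x^2+2(q-1)xy$, and so $y\le(2q-1)x$.

Now let $N$ be the strictly lower part of $C=EE^{\mathsf T}$. Then $N_1=(C-\operatorname{diag}C)/2$ and $\triangle(C)=C/2+\mathrm iN_2$. Therefore $\|\triangle(C)\|_{S_q}\le q\|C\|_{S_q}$, which gives $\sigma_r(\triangle(C))\le q(d/r)^{1/q}\|E\|^2$. Take $q$ to be the power of two in $(\ell,2\ell]$. ∎

**Gaussian matrices.** The next two lemmas are quoted.

**Lemma 2.2** ([HMT11, Section 10], [DS01]). Let $G$ be an $a\times s$ standard Gaussian matrix, let $B$ be fixed, and let $t\ge0$. Each of the following holds with probability at least $1-e^{-t^2/2}$:

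$$\|BG\|\le\|B\|_F+(\sqrt s+t)\|B\|,\qquad\|BG\|_F\le(\sqrt s+t)\|B\|_F,\qquad\sigma_a(G)\ge\sqrt s-\sqrt a-t.$$

A sequence is *predictable* if its $i$-th term is determined before step $i$.

**Lemma 2.3** ([APS11, Theorem 1]). Let the rows of $Y$ be predictable, and let each $\eta_i\sim\mathcal N(0,1)$ be independent of the past. With probability at least $1-\beta'$, for all $i$,

$$\|(I+Y_{\le i}^{\mathsf T}Y_{\le i})^{-1/2}Y_{\le i}^{\mathsf T}\eta_{\le i}\|^2\le\ln\det(I+Y_{\le i}^{\mathsf T}Y_{\le i})+2\ln(1/\beta').$$

**Lemma 2.4.** Let $u_1,\dots,u_n$ be predictable vectors with $\sum_i\|u_i\|^2\le\gamma^2$. Let $g_i\in\mathbb R^b$, $b\le2d$, be standard Gaussian and independent of the past. Then $\|\sum_iu_ig_i^{\mathsf T}\|_F\le2\gamma\sqrt d$ with probability at least $1-e^{-d/4}$.

*Proof.* Put $W_i=\sum_{l\le i}u_lg_l^{\mathsf T}$ and $v_i=\gamma^2+\sum_{l\le i}\|u_l\|^2$. A Gaussian integral gives

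$$\mathbb E\Big[e^{\|W_i\|_F^2/(2v_i)}\,\Big|\,\text{past}\Big]=\Big(\frac{v_i}{v_{i-1}}\Big)^{b/2}\exp\Big(\frac{\|W_{i-1}\|_F^2}{2v_i}+\frac{\|W_{i-1}^{\mathsf T}u_i\|^2}{2v_iv_{i-1}}\Big).$$

The last exponent is at most $\|W_{i-1}\|_F^2/(2v_{i-1})$. So $v_i^{-b/2}e^{\|W_i\|_F^2/(2v_i)}$ is a supermartingale. Since $v_n\le2\gamma^2$, we get $\mathbb E\,e^{\|W_n\|_F^2/(4\gamma^2)}\le2^d$. Markov's inequality completes the proof. ∎

**Differential privacy.** Post-processing preserves privacy. We also use the standard analysis of adaptively composed Gaussian mechanisms, in the following form.

**Lemma 2.5.** Let $\varepsilon,\delta\in(0,1)$. Suppose a mechanism publishes data-independent coins and then finitely many vectors $f_t(A;\text{past})+g_t$. Here "past" is everything published so far, and $g_t$ is fresh standard Gaussian noise. For neighbouring $A,A'$, put $\mu_t=f_t(A;\text{past})-f_t(A';\text{past})$. If, for every such pair,

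$$\sum_t\|\mu_t\|^2\le\gamma_0^2:=\frac{\varepsilon^2}{4\ln(2/\delta)}$$

with probability at least $1-\delta/2$ in the run on $A$, then the mechanism is $(\varepsilon,\delta)$-differentially private.

*Proof.* The log-likelihood ratio of the transcript is $\sum_t(\langle\mu_t,g_t\rangle+\|\mu_t\|^2/2)$. Replace $\mu_t$ by zero from the first step at which the budget $\gamma_0^2$ would be exceeded. The modified sum $\sum_t\langle\mu_t,g_t\rangle$ is $\gamma_0$-subgaussian, so it exceeds $\gamma_0\sqrt{2\ln(2/\delta)}=\varepsilon/\sqrt2$ with probability at most $\delta/2$. Hence the log-likelihood ratio is at most $\varepsilon/\sqrt2+\gamma_0^2/2\le\varepsilon$, except with probability $\delta$. ∎

## 3 Stable Private Sketch Generation

### 3.1 The Filter

Fix $\rho>0$ and an integer $\ell\ge1$. For $R\in\mathbb R^{n\times d}$, define

$$L=\triangle(RR^{\mathsf T}),\qquad S=\rho(\rho I+L)^{-1},\qquad T=I-S,\qquad Z_\rho(R)=g(T)R,$$

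where

$$g(x)=x^\ell\Big(\frac{1+x+\dots+x^{\ell-1}}{\ell}\Big)^2=\sum_tc_tx^t,\qquad c_t=\frac{\max\{0,\ \ell-|t-2\ell+1|\}}{\ell^2}.$$

The coefficients $c_t$ sum to one and are supported on $[\ell,3\ell-2]$.

**Theorem 3.1.** For all $R,R'\in\mathbb R^{n\times d}$ the following hold.

(i) Given $\Omega\in\mathbb R^{d\times s}$, row $i$ of $Z_\rho(R)\Omega$ can be computed when row $i$ of $R$ arrives, using $O(\ell ds)$ words.

(ii) $\|g(T)\|\le1$ and $\|R-Z_\rho(R)\|\le\sqrt{3\ell\rho}$.

(iii) If at most $p$ singular values of $L$ exceed $\rho/4$, where $p\ge1$, then $\sigma_{2p}(g(T))\le2^{-\ell}$.

(iv) $\|Z_\rho(R)-Z_\rho(R')\|_F\le56\|R-R'\|_F$.

*Proof.* **Part (i).** Let $r_i^{\mathsf T}$ be row $i$ of $R$. For a streamed vector $y$, forward substitution computes $z=Sy$:

$$z_i=\frac{\rho y_i-r_i^{\mathsf T}\sum_{l<i}r_lz_l}{\rho+\|r_i\|^2/2},\qquad(Ty)_i=y_i-z_i.$$

Only one vector in $\mathbb R^d$ is stored. Chain $3\ell$ such stages for each column of $R\Omega$.

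**Part (ii).** From $SL=LS=\rho T$ and $L+L^{\mathsf T}=RR^{\mathsf T}$ we obtain

$$SRR^{\mathsf T}S^{\mathsf T}=\rho(I-TT^{\mathsf T}-SS^{\mathsf T}),\qquad S^{\mathsf T}RR^{\mathsf T}S=\rho(I-T^{\mathsf T}T-S^{\mathsf T}S).\tag{2}$$

So $S$, $T$ and $g(T)$ are contractions, and $\|R^{\mathsf T}S\|\le\sqrt\rho$. Conjugating the first identity by $T^a$ and telescoping gives $\sum_{a<b}(T^aSR)(T^aSR)^{\mathsf T}\preceq\rho I$. By Cauchy–Schwarz, for complex numbers $|\phi_a|\le1$,

$$\Big\|\sum_{a<b}\phi_aT^aSR\Big\|\le\sqrt{b\rho},\qquad\text{and in particular}\qquad\|(I-T^b)R\|\le\sqrt{b\rho}.\tag{3}$$

Averaging the last bound with weights $c_b$ proves (ii).

**Part (iii).** Since $T=LS/\rho$, we have $\sigma_i(T)\le1/4$ for $i>p$. Horn's inequality gives $\sigma_{2p}(T^\ell)^{2p}\le\prod_{i\le2p}\sigma_i(T)^\ell\le4^{-p\ell}$. Finally, $g(T)$ is $T^\ell$ times a contraction.

**Part (iv).** We first show that

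$$\|R^{\mathsf T}(I-T^b)R\|\le4b\rho\qquad(b\ge1).\tag{4}$$

The right side of the second identity in (2) equals $\rho(S+S^{\mathsf T}-2S^{\mathsf T}S)$. Hence $N=R^{\mathsf T}SR$ satisfies $N^{\mathsf T}N\preceq\rho(N+N^{\mathsf T})$, and so $\|N\|\le2\rho$.

Let $S_*$ be the matrix $S$ with $b\rho$ in place of $\rho$. Then $\|R^{\mathsf T}S_*R\|\le2b\rho$ and $\|R^{\mathsf T}S_*\|\le\sqrt{b\rho}$. The identities $I=S_*+S_*L/(b\rho)$ and $L(I-T^b)=\rho\sum_{a=1}^bT^a$ give

$$I-T^b=S_*+S_*\Big[(I-T^b)-\frac1b\sum_{a=1}^b(I-T^a)\Big].$$

Multiply by $R^{\mathsf T}$ on the left and $R$ on the right, and apply (3). This proves (4).

Next, let $E\in\mathbb R^{n\times d}$ have $\|E\|_F=1$. We claim that

$$\|\triangle(ER^{\mathsf T})(I-T^b)R\|_F\le4b\rho,\qquad\Big\|\sum_{a<b}\phi_aT^aS\,\triangle(RE^{\mathsf T})\Big\|_F\le\sqrt{b\rho}.\tag{5}$$

Let $\Pi_i$ project onto the first $i$ coordinates of $\mathbb R^n$, and put $\bar\Pi_i=(\Pi_{i-1}+\Pi_i)/2$.

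Row $i$ of the first matrix in (5) is row $i$ of $E$ times $R^{\mathsf T}\bar\Pi_i(I-T^b)R$. Because $L$ is lower triangular, $R^{\mathsf T}\Pi_i(I-T^b)R$ is the matrix in (4) formed from the first $i$ rows of $R$ alone. Its norm is therefore at most $4b\rho$.

Column $i$ of the second matrix is $\sum_a\phi_aT^aS(I-\bar\Pi_i)R$ applied to row $i$ of $E$. Apart from leading zero rows, $\sum_a\phi_aT^aS(I-\Pi_i)R$ is the matrix in (3) formed from the last $n-i$ rows of $R$ alone. Its norm is therefore at most $\sqrt{b\rho}$. Summing squares over $i$ proves both parts of (5).

The map $Z_\rho$ is smooth. In direction $E$ we have $\dot L=\triangle(RE^{\mathsf T})+\triangle(ER^{\mathsf T})$ and $\dot T=S\dot LS/\rho$. Thus

$$\dot Z=g(T)E+\frac1\rho\sum_{a,b\ge0}c_{a+b+1}\,T^aS\,\dot L\,T^bSR.$$

The first term has Frobenius norm at most $1$. We treat the two parts of $\dot L$ separately.

*The part $\triangle(RE^{\mathsf T})$.* Put $\Phi_\theta=\sum_{a<3\ell}e^{-\mathrm ia\theta}T^aS$. By Fourier inversion, this part equals

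$$\frac1{2\pi\rho}\int_0^{2\pi}g(e^{\mathrm i\theta})e^{-\mathrm i\theta}\,\big[\Phi_\theta\triangle(RE^{\mathsf T})\big]\big[\Phi_\theta R\big]\,d\theta.$$

By Parseval's identity, the mean of $|g(e^{\mathrm i\theta})|$ is $1/\ell$. By (5) and (3), the product of the two brackets has Frobenius norm at most $3\ell\rho$. So this part contributes at most $3$.

*The part $\triangle(ER^{\mathsf T})$.* Summation by parts in $b$ gives

$$D_a:=\frac1\rho\triangle(ER^{\mathsf T})\sum_{b\ge0}c_{a+b+1}T^bSR=\frac1\rho\sum_{b\ge1}(c_{a+b}-c_{a+b+1})\,\triangle(ER^{\mathsf T})(I-T^b)R.$$

Summation by parts in $a$ shows that this part equals

$$\sum_{a\ge0}T^aSD_a=D_0+\sum_{a\ge1}T^a(D_a-D_{a-1}).$$

We have $|c_b-c_{b+1}|=\ell^{-2}$ for $\ell-1\le b\le3\ell-2$, and the difference vanishes otherwise. So (5) gives $\|D_0\|_F\le16$.

The second differences $c_{t+1}-2c_t+c_{t-1}$ vanish except at $t=\ell-1,\ 2\ell-1,\ 3\ell-1$. There their absolute values are $\ell^{-2}$, $2\ell^{-2}$ and $\ell^{-2}$. So (5) gives

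$$\sum_{a\ge1}\|D_a-D_{a-1}\|_F\le\sum_t|c_{t+1}-2c_t+c_{t-1}|\sum_{b<t}4b\le2(1+8+9)=36.$$

Altogether $\|\dot Z\|_F\le1+3+16+36=56$ at every $R$. Integrating along the segment from $R$ to $R'$ proves (iv). ∎

### 3.2 The Sketch

The sketch has a rank parameter $1\le r\le d$. Let $c$ be a sufficiently large absolute constant, and assume $d\ge c\ln(2/(\beta\delta))$. Set

$$\ell=\lceil\log_2(2d/r)\rceil,\qquad\kappa=\lceil\log_2(n\Gamma)\rceil,\qquad m=r\kappa,\qquad p=3\cdot10^8\kappa\ell m,$$

$$s=64p+\lceil c\ln(2/(\beta\delta))\rceil,\qquad w=m+s,\qquad\nu=640\sqrt{\ln(2/\delta)}/\varepsilon.$$

For $0\le j\le\kappa$, let $\tau_j=2^j\nu\sqrt d$ and $\rho_j=\tau_j^2/(12\ell)$. Put $j_1=\lceil\log_2\sqrt{n/d}\,\rceil$. Let $\nu_j=2^j\nu$ for $j<j_1$, and $\nu_j=2^{j-j_1}\nu$ for $j\ge j_1$. Then

$$\nu_j\sqrt d\le\tau_j\ \text{ for all }j,\qquad\nu_j\sqrt n\le\tau_j\ \text{ for }j\ge j_1,\qquad\sum_j\nu_j^{-2}\le\tfrac83\nu^{-2}.\tag{6}$$

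We need one post-processing routine. Suppose $\widehat C=[\widehat C_1\ \widehat C_2]$ estimates $Y^{\mathsf T}[\,Y\ \ A/\nu\,]$ for some matrix $Y$. Define

$$\mathsf{Ext}(\widehat C,\xi)=\nu\Big(\tfrac12(\widehat C_1+\widehat C_1^{\mathsf T})+100\xi^2I\Big)^{-1/2}\widehat C_2.$$

If the matrix in parentheses is not positive definite, the routine returns zero.

> **Figure 1: Stable private sketch.**
>
> **Initialization.** For each level $j=0,\dots,\kappa-1$, draw and publish $\Omega_j\in\mathbb R^{d\times s}$ with independent $\mathcal N(0,1/s)$ entries. Let $U_j$ be a matrix with $d$ rows and, initially, no columns.
>
> **Update.** When $a_i$ arrives, do the following.
>
> 1. For each $j$, let row $i$ of $H_j$ be $a_i^{\mathsf T}U_j$, padded with zeros to length $m$. Let row $i$ of $R_j$ be $a_i^{\mathsf T}(I-U_jU_j^{\mathsf T})$. Compute row $i$ of
> $$Y_j=[\,H_j\ \ Z_{\rho_j}(R_j)\Omega_j\,],\qquad Y=[\,Y_0/\nu_0\ \cdots\ Y_{\kappa-1}/\nu_{\kappa-1}\,],\qquad M=[\,Y\ \ A/\nu\,].$$
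> 2. Draw row $i$ of a standard Gaussian matrix $G=[G_Y\ G_A]$. Publish row $i$ of $\widetilde M=M+G=[\,\widetilde Y\ \ \widetilde A/\nu\,]$.
> 3. For each dyadic interval $\mathcal I$ ending at $i$, publish $N_{\mathcal I}=(G_Y)_{\mathcal I}^{\mathsf T}G_{\mathcal I}+5\sqrt{\kappa d}\,\Xi_{\mathcal I}$. The subscript $\mathcal I$ on $G$ and $G_Y$ selects rows, and $\Xi_{\mathcal I}$ is fresh standard Gaussian noise.
> 4. Let $\widehat C_i=\widetilde Y_{\le i}^{\mathsf T}\widetilde M_{\le i}-\sum_{\mathcal I}N_{\mathcal I}$, summed over the dyadic decomposition of $[1,i]$. Let $\widehat C_{i,j}$ be its submatrix with the rows of level $j$ and the columns of level $j$ and of $A$. Put $B_{i,j}=\mathsf{Ext}(\widehat C_{i,j},7\sqrt{\kappa d})$ and $B_{i,\kappa}=0$.
> 5. For each $j$, while $\|B_{i,j+1}(I-U_jU_j^{\mathsf T})\|>56\sqrt\kappa\,\tau_j$ and $U_j$ has fewer than $m$ columns, append a top right singular vector of this matrix to $U_j$.
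>
> **End of stream.** Publish $N=G_Y^{\mathsf T}G+5\sqrt d\,\Xi$, with $\Xi$ fresh standard Gaussian noise. Put $B=\mathsf{Ext}(\widetilde Y^{\mathsf T}\widetilde M-N,\ 7\sqrt d)$.
>
> **Narrow case.** If $d<5\kappa^2w$, take $Y=A/\nu$ and perform only step 2 and the end-of-stream step.

In both cases $Y$ has at most $d$ columns. Outside the narrow case we have $s\le d$.

**Theorem 3.2.** The entire published transcript of Figure 1 is $(\varepsilon,\delta)$-differentially private on all inputs. The working space is $O(\kappa^2wd)=\widetilde O(rd)$ words.

*Proof.* The filters take $O(\kappa\ell ds)$ words, and $\ell\le\kappa$. We also keep $O(\kappa)$ running sums of size $O(\kappa wd)$: two for each dyadic length and two for the whole stream. In the narrow case, $O(d^2)=O(\kappa^2wd)$ words suffice.

For privacy, fix neighbours $A,A'$ and consider the run on $A$. A prime denotes a quantity computed from $A'$ with the same published past. The matrices $U_j$ are functions of the published past and have orthonormal columns. Hence

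$$\|H_j-H_j'\|_F^2+\|R_j-R_j'\|_F^2=\|A-A'\|_F^2\le1.$$

By downward induction on $j$, the history of $U_j$ depends only on $A$, the noise, and $\Omega_{j+1},\dots,\Omega_{\kappa-1}$. So $(R_j,R_j')$ is independent of $\Omega_j$. Theorem 3.1(iv) and Lemma 2.2 give $\|Y_j-Y_j'\|_F\le112$, except with probability $e^{-s/2}$. By (6), the matrix $\Delta=M-M'$ then satisfies

$$\|\Delta\|_F\le\gamma:=183/\nu\le1.$$

In the narrow case this bound always holds.

The statistics in step 3 are functions of the input and the published past, since $G=\widetilde M-M$. Replacing $A$ by $A'$ replaces $G$ by $G+\Delta$. This changes $G_{\mathcal I}^{\mathsf T}G_{\mathcal I}$ by

$$\Delta_{\mathcal I}^{\mathsf T}G_{\mathcal I}+G_{\mathcal I}^{\mathsf T}\Delta_{\mathcal I}+\Delta_{\mathcal I}^{\mathsf T}\Delta_{\mathcal I}.$$

Fix a family of disjoint intervals. Row $i$ of $\Delta$ is determined before row $i$ of $G$ is drawn. Let $u_i$ be this row, placed in a block of coordinates reserved for the interval containing $i$. Set $u_i=0$ if there is no such interval, or once the budget $\gamma^2$ would be exceeded. Lemma 2.4 shows that, outside an event of probability $e^{-d/4}$, the bound $\|\Delta\|_F\le\gamma$ implies $\sum_{\mathcal I}\|\Delta_{\mathcal I}^{\mathsf T}G_{\mathcal I}\|_F^2\le4\gamma^2d$. The changes over the whole family then have Euclidean norm at most $4\gamma\sqrt d+\gamma^2\le5\gamma\sqrt d$.

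Apply this to each of the at most $\kappa$ dyadic lengths, and to the single interval $[1,n]$. Divide each release by its noise scale. Then step 2, step 3 and the final release each contribute at most $\gamma^2$ to $\sum_t\|\mu_t\|^2$, and $3\gamma^2\le\gamma_0^2$.

The exceptional probability is at most $\kappa e^{-s/2}+(\kappa+1)e^{-d/4}$, or $e^{-d/4}$ in the narrow case. Both are at most $\delta/2$, so Lemma 2.5 applies. ∎

## 4 Low Rank Approximation

> **Figure 2: The mechanism for rank-$k$ approximation.**
>
> **Range finding.** Run Figure 1 with $r=\min\{d,\ k+\lceil ck\log_2^2(2d)/\alpha\rceil\}$.
>
> **Subspace.** Output orthonormal top $k$ right singular vectors $V$ of $B$.
>
> **Projection.** If $\bar A$ is wanted, also store $\widetilde Y$, and output $\bar A=[P_{\widetilde Y}\widetilde A]_k$. Its factors are computed from $\widetilde Y$ and $\widetilde Y^{\mathsf T}\widetilde A$.

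**Theorem 4.1.** Let $1\le k\le d\le n$ and $\alpha,\beta,\varepsilon,\delta\in(0,1)$, with $d\ge c\ln(2/(\beta\delta))$. The mechanism of Figure 2 makes one pass and is $(\varepsilon,\delta)$-differentially private. It uses $\widetilde O(k(n+d)/\alpha)$ words, or $\widetilde O(kd/\alpha)$ words if only $V$ is output. Put

$$\mathcal E=\min\Big\{\log_2(2d/k)\,\sigma_{k+1},\ \sqrt{\alpha/k}\,\|A-[A]_k\|_F\Big\}.$$

If $\|A\|\le\Gamma$, then with probability at least $1-\beta$,

$$\begin{aligned}
\text{(i)}\quad&\|A-\bar A\|_F\le(1+\alpha)\|A-[A]_k\|_F+O\big(\sqrt{kn\ln(2/\delta)}/\varepsilon\big),\\
\text{(ii)}\quad&\|A-\bar A\|\le\sigma_{k+1}+O(\mathcal E)+O\big(\sqrt{n\ln(2/\delta)}/\varepsilon\big),\\
\text{(iii)}\quad&\|A-AVV^{\mathsf T}\|\le4\sigma_{k+1}+O(\mathcal E)+O\big(\sqrt{d\ln(2/\delta)}/\varepsilon\big).
\end{aligned}$$

The constants in (i)–(iii) are absolute.

Privacy and space follow from Theorem 3.2, since $\widetilde Y$ has $\widetilde O(r)$ columns. The rest of the proof concerns utility.

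**The corrected Gram matrix gives a spectral sketch.**

**Lemma 4.2.** With probability at least $1-\beta/2$, the following holds. Let $(B_*,A_*,Y_*,\xi)$ be $(B,A,Y,7\sqrt d)$ or any of the tuples $(B_{i,j},\,A_{\le i},\,(Y_j)_{\le i}/\nu_j,\,7\sqrt{\kappa d})$ with $j<\kappa$. Then for every unit vector $x$ and every matrix $K$,

$$\|B_*x\|\le2\|A_*x\|+2\nu\xi,\tag{7}$$

$$\|A_*x\|\le2\|B_*x\|+2\nu\xi+2\|A_*-Y_*K\|+20\xi\|K\|.\tag{8}$$

*Proof.* Put $X=A/\nu$. We first show that, with the stated probability, for all $i$ and all vectors $x,y,z$,

$$|x^{\mathsf T}X_{\le i}^{\mathsf T}G_{\le i}z|\le7\sqrt d\,\|X_{\le i}x\|\|z\|,\qquad|y^{\mathsf T}Y_{\le i}^{\mathsf T}G_{\le i}z|\le7\sqrt d\,(\|Y_{\le i}y\|+\|y\|)\|z\|.\tag{9}$$

The first bound follows from Lemma 2.2, because $X_{\le i}$ is fixed and has rank at most $d$. In the narrow case it implies the second.

Otherwise, Lemma 2.2 gives $\|\Omega_j\|\le3\sqrt d$. Then $\|Y_j\|\le4d\Gamma$, and $\ln\det(I+Y^{\mathsf T}Y)\le5\kappa^2w\le d$. The rows of $Y$ are predictable. Apply Lemma 2.3 with $\beta'=5^{-2d}e^{-d}$ to $\eta=Gz$, for each $z$ in a $\frac12$-net of the unit sphere of size at most $5^{2d}$. This gives

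$$\|(I+Y_{\le i}^{\mathsf T}Y_{\le i})^{-1/2}Y_{\le i}^{\mathsf T}G_{\le i}\|\le2\sqrt{(3+4\ln5)d}\le7\sqrt d,$$

which implies the second bound in (9).

Also by Lemma 2.2, the fresh noise in each $\widehat C_i$ has norm at most $25\kappa d$, and that in $N$ has norm at most $25d$. The total failure probability is $O(n+\kappa)e^{-d/2}$, which is at most $\beta/2$ since $d\ge s$. In the narrow case only $i=n$ is needed, and the failure probability is $O(e^{-d/2})\le\beta/2$.

Fix one of the tuples and put $X_*=A_*/\nu$. Let $[\widehat C_1\ \widehat C_2]$ be the corresponding input to $\mathsf{Ext}$. The term $G_Y^{\mathsf T}G$ has been cancelled, so its error consists of the cross terms in (9) and the fresh noise. Therefore, for all $y$ and all unit $x$,

$$|y^{\mathsf T}(\widehat C_1-Y_*^{\mathsf T}Y_*)y|\le2\xi\|Y_*y\|\|y\|+\xi^2\|y\|^2,$$

$$|y^{\mathsf T}(\widehat C_2-Y_*^{\mathsf T}X_*)x|\le\xi\|Y_*y\|+\xi\|y\|\|X_*x\|+\xi^2\|y\|.$$

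Let $D=Y_*^{\mathsf T}Y_*+100\xi^2I$. By the first inequality, the matrix inverted in $\mathsf{Ext}$ lies between $0.89D$ and $1.11D$. So $\|B_*x\|$ is within a factor $1.1$ of $\|\nu D^{-1/2}\widehat C_2x\|$. By the second inequality,

$$\|\nu D^{-1/2}\widehat C_2x-D^{-1/2}Y_*^{\mathsf T}A_*x\|\le0.1\|A_*x\|+1.1\nu\xi.$$

Finally, the ridge regression identity gives

$$0\le\|A_*x\|^2-\|D^{-1/2}Y_*^{\mathsf T}A_*x\|^2=\min_y\big(\|A_*x-Y_*y\|^2+100\xi^2\|y\|^2\big).$$

Taking $y=Kx$ bounds the minimum by $(\|A_*-Y_*K\|+10\xi\|K\|)^2$. Combining these three estimates proves (7) and (8). ∎

**Passing from one level to the next.** Call level $j$ *accurate* if some matrix $K_j$ satisfies

$$\|K_j\|\le3,\qquad\|A-Y_jK_j\|\le\tau_j.$$

Level $\kappa$, with $Y_\kappa=0$ and $K_\kappa=0$, is accurate because $\|A\|\le\tau_\kappa$.

In the next two lemmas we fix a level $j<\kappa$ with $\tau_j\ge20\ell\sigma_{r+1}$. We drop the index $j$ from $\tau$, $\rho$, $R$, $H$, $U$ and $\Omega$. Let $Q_i$ be the value of $I-UU^{\mathsf T}$ after row $i$ has been processed, with $Q_0=I$.

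**Lemma 4.3.** If the conclusion of Lemma 4.2 holds and level $j+1$ is accurate, then

$$\|A_{\le i}Q_i\|\le\Theta:=1000\sqrt\kappa\,\tau\qquad\text{for all }i.\tag{10}$$

*Proof.* We first show that $U$ never reaches $m$ columns. Let $\zeta=7\sqrt\kappa\,\tau$ and $F=[A]_r$. For a projection $Q$, define

$$\Psi(Q)=\det\big(I+FQF^{\mathsf T}/(2\zeta^2)\big)\ge1.$$

Initially $\Psi(I)\le(1+\Gamma^2/2)^r<4^m$.

Both $\sigma_{r+1}$ and $7\nu\sqrt{\kappa d}$ are at most $\zeta$. So (7) gives $B_{i,j+1}^{\mathsf T}B_{i,j+1}\preceq8(F^{\mathsf T}F+2\zeta^2I)$. Suppose $u$ is appended while the current projection is $Q$. The threshold in step 5 is $8\zeta$, so

$$64\zeta^2uu^{\mathsf T}\preceq QB_{i,j+1}^{\mathsf T}B_{i,j+1}Q\preceq8(QF^{\mathsf T}FQ+2\zeta^2I).$$

Since $Qu=u$, the matrix determinant lemma yields

$$\frac{\Psi(Q-uu^{\mathsf T})}{\Psi(Q)}=2\zeta^2\,u^{\mathsf T}(QF^{\mathsf T}FQ+2\zeta^2I)^{-1}u\le\frac14.$$

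Hence fewer than $m$ vectors are appended, and step 5 always ends with $\|B_{i,j+1}Q_i\|\le56\sqrt\kappa\,\tau$.

If $j+1=\kappa$, then (10) follows from $\|A\|\le2\tau$. Otherwise apply (8) with $K=\nu_{j+1}K_{j+1}$ to unit vectors in the range of $Q_i$. By (6),

$$\|A_{\le i}Q_i\|\le(112+14+4+840)\sqrt\kappa\,\tau\le\Theta.\qquad∎$$

**Lemma 4.4.** The probability that (10) holds and level $j$ is not accurate is at most $2e^{-s/32}$.

*Proof.* Condition on the history of $U$, which is independent of $\Omega$, and assume (10). Below, $U$ denotes its final value, padded with zero columns to width $m$.

*The residual has little mass above the tail.* Row $i$ of $R$ is $a_i^{\mathsf T}Q_{i-1}$. Let $R^\circ$ have rows $a_i^{\mathsf T}Q_i$. The two matrices differ in at most $m$ rows.

If $u$ is appended at time $i$, then $R^\circ u$ is $A_{\le i-1}Q_{i-1}u$ followed by zeros. So $\|R^\circ u\|\le\Theta$. Moreover, $R^\circ Q_n=AQ_n$. Put

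$$F=\big[\,R^\circ U\ \ \ [AQ_n]_r\,\big],\qquad E=AQ_n-[AQ_n]_r.$$

Then

$$R^\circ R^{\circ\mathsf T}=FF^{\mathsf T}+EE^{\mathsf T},\qquad\|F\|_F^2\le2m\Theta^2,\qquad\|E\|\le\sigma_{r+1}.$$

*The filtered residual is nearly of low rank.* By Lemma 2.1(a), at most $24m\Theta^2/\rho$ singular values of $\triangle(FF^{\mathsf T})$ exceed $\rho/8$. By Lemma 2.1(b), $\sigma_r(\triangle(EE^{\mathsf T}))\le4\ell\sigma_{r+1}^2\le\rho/8$. The matrix $L=\triangle(RR^{\mathsf T})$ differs from the sum of these two only in $m$ rows and $m$ columns. So the number of singular values of $L$ above $\rho/4$ is at most

$$24m\Theta^2/\rho+r+2m\le p.$$

Theorem 3.1(iii) now gives $\sigma_{2p}(g(T))\le2^{-\ell}$. Write $Z=Z_\rho(R)$ as

$$Z=[g(T)]_{2p}R^\circ+g(T)(R-R^\circ)+\big(g(T)-[g(T)]_{2p}\big)R^\circ.$$

The first two terms have total rank at most $3p$. The third has Frobenius norm at most $\eta\sqrt p$, where

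$$\eta^2:=\frac{4^{-\ell}\|R^\circ\|_F^2}{p}\le\frac{4^{-\ell}(2m\Theta^2+d\tau^2)}{p}\le\frac{4^{-\ell}(2\cdot10^6+2^\ell)}{3\cdot10^8}\,\tau^2\le\Big(\frac\tau{14}\Big)^2.$$

Consequently $Z'=Z-[Z]_{4p}$ satisfies $\|Z'\|_F\le\eta\sqrt p$ and $\|Z'\|\le\eta$.

*The random projection captures it.* Let $V_0$ hold the top $4p$ right singular vectors of $Z$. Since $s\ge64p$, Lemma 2.2 gives

$$\sigma_{4p}(V_0^{\mathsf T}\Omega)\ge\tfrac12,\qquad\|Z'\Omega\|\le3\eta,$$

except with probability $2e^{-s/32}$. Put $K'=(V_0^{\mathsf T}\Omega)^\dagger V_0^{\mathsf T}$. Then $\|K'\|\le2$ and $[Z]_{4p}\Omega K'=[Z]_{4p}$. Hence

$$\|Z-Z\Omega K'\|=\|Z'-Z'\Omega K'\|\le7\eta\le\tau/2.$$

By construction $A=HU^{\mathsf T}+R$, and Theorem 3.1(ii) gives $\|R-Z\|\le\tau/2$. Let $K_j$ be $U^{\mathsf T}$ stacked above $K'$. Then $\|K_j\|\le\sqrt5$ and $\|A-Y_jK_j\|\le\tau$. ∎

**Proof of Theorem 4.1.** If $r=d$, then $\sigma_{r+1}=0$. Otherwise $\sigma_{r+1}^2\le\|A-[A]_k\|_F^2/(r-k)$. In both cases our choice of $r$ gives

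$$400\ell\sigma_{r+1}\le\sqrt{\alpha/k}\,\|A-[A]_k\|_F,\qquad\ell\sigma_{r+1}=O(\mathcal E).\tag{11}$$

Let $j_*$ be the least $j\in\{0,\dots,\kappa\}$ with $\tau_j\ge20\ell\sigma_{r+1}$, or $\kappa$ if there is none. Then $\tau_{j_*}\le\max\{\nu\sqrt d,\ 40\ell\sigma_{r+1}\}$. Outside the narrow case, apply Lemmas 4.2–4.4 by downward induction from level $\kappa$. With probability at least $1-3\beta/4$, the conclusion of Lemma 4.2 holds and every level $j\ge j_*$ is accurate.

**Error bound for the subspace.** By (7) and the min-max principle, $\sigma_{k+1}(B)\le2\sigma_{k+1}+14\nu\sqrt d$. Apply (8) to unit vectors orthogonal to $V$. Take $K$ equal to $\nu_{j_*}K_{j_*}$ on the block of level $j_*$ and zero elsewhere. In the narrow case take $K=\nu I$. By (6),

$$\|A-AVV^{\mathsf T}\|\le2\sigma_{k+1}(B)+(14+2+420)\tau_{j_*}\le4\sigma_{k+1}+464\tau_{j_*}.$$

Together with (11), this proves (iii).

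**Error bound for the spectral norm.** Let $P=P_{\widetilde Y}$ and $W=\widetilde A-A=\nu G_A$. Except with probability $2e^{-n/2}\le\beta/4$, both $G_Y$ and $G_A$ have norm at most $3\sqrt n$.

Take $j=\max\{j_*,j_1\}$. The range of $P$ contains the columns of $Y_j+\nu_jG_j$, where $G_j$ is the corresponding block of $G_Y$ (zero if $j=\kappa$). By accuracy and (6),

$$\Lambda:=\|(I-P)A\|\le\tau_j+9\nu_j\sqrt n\le10\tau_j\le400\ell\sigma_{r+1}+20\nu\sqrt n.\tag{12}$$

In the narrow case $\Lambda\le3\nu\sqrt n$, so the final bound in (12) holds there too.

Since $\sigma_{k+1}(P\widetilde A)\le\sigma_{k+1}+\|W\|$, we get

$$\|A-\bar A\|\le\Lambda+\|PW\|+\|P\widetilde A-\bar A\|\le\sigma_{k+1}+\Lambda+2\|W\|.$$

By (11) and (12), this proves (ii).

**Error bound for the Frobenius norm.** Let $x=\|PA-\bar A\|_F$ and $y=\|P(A-[A]_k)\|_F$. By the optimality of $\bar A$, we have $\|P\widetilde A-\bar A\|_F\le\|P\widetilde A-P[A]_k\|_F$. Expand the squares. As $\bar A-P[A]_k$ has rank at most $2k$,

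$$x^2-y^2\le2\langle PW,\ \bar A-P[A]_k\rangle\le2\sqrt{2k}\,\|W\|\,(x+y).$$

Thus $x\le y+\sqrt{8k}\,\|W\|$. The matrices $[A]_k$ and $A-[A]_k$ have orthogonal row spaces, so

$$\|(I-P)A\|_F^2+y^2=\|A-[A]_k\|_F^2+\|(I-P)[A]_k\|_F^2\le\|A-[A]_k\|_F^2+k\Lambda^2.$$

Since $\|A-\bar A\|_F^2=\|(I-P)A\|_F^2+x^2$, it follows that

$$\|A-\bar A\|_F\le\sqrt{\|A-[A]_k\|_F^2+k\Lambda^2}+\sqrt{8k}\,\|W\|.$$

Substituting (11) and (12) proves (i). ∎

### 4.1 Tightness of Bounds and Comparison with Earlier Works

The following reconstruction argument is in the style of [HR12, HR13]. It uses rank-one inputs, for which $\sigma_{k+1}=0$, so it applies whatever the factor $F$ and the memory.

**Proposition 4.5.** Let $\delta\le\varepsilon\le1/30$ and $d\ge2$. An $(\varepsilon,\delta)$-differentially private mechanism that succeeds with probability $2/3$ needs $\tau=\Omega(\sqrt n/\varepsilon)$ in Problem 1. It needs $\tau=\Omega(\sqrt d/\varepsilon)$ in Problem 2, already for $k=1$.

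*Proof.* Let $2t=\lfloor1/(30\varepsilon)\rfloor$. The outputs on neighbouring inputs are within total variation distance $e^\varepsilon-1+\delta\le3\varepsilon$. So changing one entry from $t$ to $-t$ moves the output distribution by at most $0.1$. Let $x$ be a uniformly random sign vector, and let $tx$ be the only nonzero row or column of the input. Then any guess of $x_i$, or of $x_ix_j$ with $i\ne j$, is wrong with probability at least $0.45$.

For Problem 1, take $A=txe_1^{\mathsf T}$. If $\|A-\bar A\|\le t\sqrt n/8$, the signs of the first column of $\bar A$ are wrong in at most $n/64$ places.

For Problem 2, take $A=te_1x^{\mathsf T}$. If $\|A-Avv^{\mathsf T}\|\le t\sqrt d/8$, the signs of $(v^{\mathsf T}x)v$ are wrong in at most $d/64$ places. Then $\operatorname{sign}(v_iv_j)=x_ix_j$ for all but a $1/32$ fraction of the pairs.

In either case, the average probability of a wrong guess would be at most $1/3+1/32<0.45$, a contradiction. ∎

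**Upadhyay [U14, U18].** We compare with (1) as stated and use none of its proof. Up to constants, Theorem 4.1(ii) is never worse than (1), because of the second term in $\mathcal E$. On a flat tail it replaces $\sqrt{d/k}$ by $\log(2d/k)$, and it removes $\sqrt k$ from the additive term. The guarantees of [U18] allow turnstile updates but concern only the Frobenius norm.

**Upadhyay [U16].** This preprint states a $(1+\alpha)$ spectral guarantee using linear sketches of near-linear size. Take $k=1$ and scale the input until the additive term is negligible. The statement then gives a mergeable summary of near-linear size that finds the top eigenvector at a constant spectral ratio $R=\sigma_1^2/\sigma_2^2$. Price and Xun [PX24, Theorem 1.3] prove that such a summary needs $\Omega(d^2/R^2)$ bits. We therefore do not use that statement as a baseline. Their bound also explains why our sketch is not linear.

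## 5 Other Applications of the Stable Sketch

**Continual release.** Suppose $d\ge c\ln(2n/(\beta\delta))$, and run the mechanism with $\beta/n$ in place of $\beta$. After each row $i$, the curator may output $[P_{\widetilde Y_{\le i}}\widetilde A_{\le i}]_k$. This is post-processing of the transcript, so it costs no further privacy. With probability $1-\beta$, bounds (i) and (ii) hold for all prefixes $A_{\le i}$, with the same additive terms.

To see this, consider the stream $A_{\le i}$ followed by zero rows. With the same coins, its first $i$ steps agree with those of the actual run. The bound (12) for the padded stream remains valid when we restrict to the first $i$ rows, and the rest of the proof is unchanged. A union bound over $i$ finishes the argument.

**Directional variance queries.** The matrix $B$ has $\widetilde O(k/\alpha)$ rows. Inequalities (7) and (8), with the matrix $K$ used for (iii), show that for all unit vectors $x$ simultaneously,

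$$\tfrac12\|Bx\|-O(\nu\sqrt d)\le\|Ax\|\le2\|Bx\|+O(\mathcal E+\nu\sqrt d).$$

Thus one private sketch answers any number of such queries, with a privacy error that does not depend on $n$.

## References

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS 2011.

[CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[CZ18] T. T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. Ann. Statist., 2018.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[DS26] J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419.

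[GK70] I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space.* AMS, 1970.

[GKTY26] A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508.

[GLPW16] M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.

[HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[HR12] M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC 2012.

[HR13] M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.

[HSK96] B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Process., 1996.

[KL15] Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT 2015.

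[KLMMS14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.

[KW24] P. Kacham, D. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963.

[OZ15] P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl., 2015.

[PX24] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS 2024. arXiv:2408.10332.

[U14] J. Upadhyay. Differentially private linear algebra in the streaming model. arXiv:1409.5414.

[U16] J. Upadhyay. On low-space differentially private low-rank factorization in the spectral norm. arXiv:1611.08954.

[U18] J. Upadhyay. The price of privacy for low-rank factorization. NeurIPS 2018. arXiv:1604.01429.

[YGLLL17] W. Yu, Y. Gu, J. Li, S. Liu, Y. Li. Single-pass PCA of large high-dimensional data. IJCAI 2017.
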